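\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ds}{\delta_{\mathcal{S}}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On Minimal Structured Realizations and \\ the Complexity of Structured Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states are needed to realize a transfer matrix over a transitively closed acyclic graph, when the state-space matrices must have the sparsity of the graph. Inserting consistent invertible $d\times d$ gains on the links, and dividing the resulting McMillan degree by $d$, gives a lower bound. We prove that the best such bound is exact for every structured transfer matrix if and only if no \emph{crown} of the graph has a common ancestor or a common descendant. On these graphs, a structured realization of least order can be computed from rational data in deterministic polynomial time. We then ask whether a structured realization can be made stabilizable and detectable. This can be decided with polynomially many arithmetic operations if no crown has a common ancestor, or if none has a common descendant. On every fixed graph in which a single crown has both, it is complete for the existential theory of the reals. For graphs with a root, these cases are exhaustive.
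\end{abstract}

\section{Introduction}\label{sec:intro}

Classical realization theory gives a formula and an algorithm. The least order of a realization of $G$ is its McMillan degree $\delta(G)$, and a realization of that order is found by linear algebra. In this paper, we look for the corresponding formula and algorithm when every state must be stored at a node of a directed graph, and may only use information available at that node. We write $\ds(G)$ for the least order of such a \emph{structured} realization.

Lessard, Kristalny and Rantzer~\cite{lkr} showed that the classical theory does not carry over. Their example lives on the graph of Figure~\ref{fig:crowns}(a), with inputs at nodes $1,2$ and outputs at nodes $3,4$. It is the first of the two matrices
\begin{equation}\label{eq:ex}
G=\frac{1}{s-1}\bmat{1&1\\1&1},\qquad\qquad G'=\frac{1}{s-1}\bmat{1&1\\1&-1}.
\end{equation}
Although $\delta(G)=1$, every structured realization of $G$ has at least two unstable modes, so none is both stabilizable and detectable. Here is a short explanation. Reverse the sign of every signal sent from node $2$ to node $4$. This turns any structured realization of $G$ into a realization of $G'$ with the same eigenvalues, and $\delta(G')=2$.

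\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=latex,nd/.style={circle,draw,inner sep=2.5pt}]
\foreach \x/\g in {0/a,4.2/b,8.4/c}{
  \node[nd] (\g1) at (\x,0) {$1$};
  \node[nd] (\g2) at (\x+1.8,0) {$2$};
  \node[nd] (\g3) at (\x,-1.2) {$3$};
  \node[nd] (\g4) at (\x+1.8,-1.2) {$4$};
  \draw[->] (\g1)--(\g3); \draw[->] (\g1)--(\g4);
  \draw[->] (\g2)--(\g3); \draw[->] (\g2)--(\g4);
  \node at (\x+0.9,-2.8) {(\g)};}
\node[nd] (b0) at (5.1,0.8) {$0$};
\draw[->] (b0)--(b1); \draw[->] (b0)--(b2);
\node[nd] (c0) at (9.3,0.8) {$0$};
\draw[->] (c0)--(c1); \draw[->] (c0)--(c2);
\node[nd] (c5) at (9.3,-2) {$5$};
\draw[->] (c3)--(c5); \draw[->] (c4)--(c5);
\end{tikzpicture}
\caption{The smallest crown (a), with a common ancestor (b), and with a common descendant as well (c). Edges implied by transitivity are omitted.\label{fig:crowns}}
\end{figure}

More generally, one may insert invertible $d\times d$ matrix gains on the links, provided that parallel paths receive the same total gain. We call such a choice $T$ a \emph{twist} of size $d$, and write $G[T]$ for the resulting transfer matrix. Every twist gives a lower bound on $\ds(G)$. Our main result determines exactly the graphs on which these bounds tell the whole story. The formula
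\begin{equation}\label{eq:minmax}
\ds(G)=\max_{d,\,T}\ \frac{\delta(G[T])}{d}
\end{equation}
holds for every structured $G$ if and only if no crown has a common ancestor or a common descendant. Crowns are the alternating cycles of Definition~\ref{def:crown}. The condition holds for all graphs with two layers, for all graphs whose Hasse diagram has at most one directed path between any two nodes, and for all graphs without crowns. Whenever it holds, we compute a structured realization of least order from rational data in polynomial time, with the graph as part of the input.

Crowns also govern the question raised in~\cite{lkr} of whether $G$ has a stabilizable and detectable structured realization. On the graph of Figure~\ref{fig:crowns}(b), formula~\eqref{eq:minmax} fails, but the question can still be answered with polynomially many arithmetic operations. On the six-node graph of Figure~\ref{fig:crowns}(c), it is as hard as deciding whether an arbitrary system of polynomial equations has a real solution. Every graph with a root behaves in one of these two ways.

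Section~\ref{sec:literature} reviews earlier work, and Section~\ref{sec:prelim} sets up the definitions and basic tools. Section~\ref{sec:simple} treats two special configurations, Section~\ref{sec:main} contains the main results, and Section~\ref{sec:conclusion} lists what remains open. The hardness proof is in the appendix.

\section{Literature Review}\label{sec:literature}

We use the framework of~\cite{lkr}. That paper constructs structured realizations for stable systems and for chains, and proves that every plant stabilized by a structured controller is structurally realizable. It leaves open how to construct structured realizations in general. Related network models are studied by Vamsi and Elia~\cite{vamsi} and by Rantzer~\cite{rantzer}, who notes that no simple realizability test is known.

Minimality has been studied for coordinated systems by Kempker, Ran and van Schuppen~\cite{kempker}, and for general partial orders by ter Horst and Zeelie~\cite{terhorst}. The latter give a structure-preserving Kalman reduction. They point out that it need not reach the least order, and that it is unclear how to recognize a minimal system. Du and Li~\cite{duli} treat entrywise sparsity patterns by solving polynomial equations. Hardness results are known for two neighboring problems: matrix factorization with prescribed supports~\cite{le}, where the pattern is part of the input, and minimal positive realization~\cite{liu}. In our hardness theorem, the graph is fixed.

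Several of our tools come from algebra. We rely on the theory of noncommutative rank~\cite{fortin,ggow}, in the constructive form due to Ivanyos, Qiao and Subrahmanyam~\cite{iqs}. Its link with submodular optimization over subspaces is developed in~\cite{hamada}. The principle that the least inner dimension of a factorization can equal a generic rank is due to Cohn for free algebras~\cite{cohn}, and was extended to hereditary rings by Schofield~\cite{schofield}. The function minimized in Section~\ref{sec:minmax} is, up to sign and a constant, the excess of a sheaf on a graph, which Friedman~\cite{friedman} relates to twisted homology. Crowns are the known obstruction to dismantlability of lattices~\cite{kelly} and to global dimension at most two for incidence algebras~\cite{igusa}. Lemmas~\ref{lem:skeleton} and~\ref{lem:independent} are elementary relatives of those results, and we prove them directly.

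We are not aware of an earlier min--max formula for $\ds$, an earlier polynomial-time algorithm for it on graphs with crowns, or an earlier hardness result for structured realizability on a fixed graph.

\section{Preliminaries}\label{sec:prelim}

\subsection{Directed Graphs}

Graphs have node set $\cV=\{1,\dots,N\}$, contain all self-loops, are transitively closed, and have no other directed cycles. We write $j\le i$ if there is an edge from $j$ to $i$. This is a partial order, and we call $j$ an \emph{ancestor} of $i$ and $i$ a \emph{descendant} of $j$. A \emph{root} is an ancestor of every node.

An \emph{up-set} is a set $Q$ that contains all descendants of its members, and its minimal nodes are its \emph{sources}. A \emph{path} in a set of nodes is a sequence of its members in which consecutive ones are comparable. The \emph{components} of a set are defined by such paths.

\begin{defn}[Crowns]\label{def:crown}
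A \emph{crown} consists of $2r\ge4$ distinct nodes $a_j,b_j$, indexed modulo $r$, among which the only strict relations are $a_j<b_{j-1}$ and $a_j<b_j$. If $r=2$, we also require that no node $z$ satisfies $a_1,a_2\le z\le b_1,b_2$. A crown is \emph{bounded} if its nodes have a common ancestor or a common descendant.
\end{defn}

To each up-set $Q$ we attach a multigraph $H(Q)$, its \emph{skeleton}. The vertices are the sources of $Q$. For every other node $v\in Q$, choose one source in each component of $Q_{<v}=\{w\in Q: w<v\}$. If these are $j_1,\dots,j_\beta$, add edges from $j_1$ to each of $j_2,\dots,j_\beta$, and give each such edge $e$ the label $\ell(e)=v$. Orientations are ignored when we speak of connectivity. For $i\in Q$, let $H_i(Q)$ consist of the vertices $j\le i$ and the edges with $\ell(e)\le i$.

\begin{lem}\label{lem:skeleton}
Suppose $Q$ is an up-set and $i\in Q$.
\begin{enumerate}[(i)]
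\item $H_i(Q)$ is connected.
\item If no crown has a common descendant, then $H_i(Q)$ is a tree.
\item If $Q$ contains no crown, then $H(Q)$ is a forest.
\end{enumerate}
\end{lem}
\begin{proof}
Let $D$ be either $Q$ or $\{w\in Q:w\le i\}$. Insert the nodes of $D$ one at a time, ancestors first, together with the edges that they label. Let $D'$ be the set inserted before $v$. If $v$ is not a source, it merges those components of $D'$ that meet $Q_{<v}$, and the edges labeled $v$ join the same components. By induction, two sources are connected by inserted edges if and only if they are connected by a path of inserted nodes. This proves~(i).

The edges labeled $v$ can close a cycle only if some path in $D'$ joins two different components of $Q_{<v}$. Take a shortest such path $x_0,\dots,x_h$. Then $h\ge2$, the interior nodes are incomparable with $v$, and nonconsecutive nodes are incomparable with each other. By transitivity, the path alternates between going up and going down, with $x_0<x_1$ and $x_h<x_{h-1}$. If $h=2$, there is no $z$ with $x_0,x_2\le z\le x_1,v$, since it would join $x_0$ to $x_2$ in $Q_{<v}$. Hence the path and $v$ form a crown in $D$. This proves (ii) and~(iii).
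\end{proof}

For vector spaces $W_i$ we write $W_{\ge v}=\bigoplus_{i\ge v}W_i$, and for numbers $n_i$ we write $n_{\ge v}=\sum_{i\ge v}n_i$. When a skeleton is under discussion, sums over $j$ and $e$ run over its vertices and edges.

\begin{lem}\label{lem:exact}
Suppose no crown has a common descendant, and $Q$ is an up-set. Let
\[
\partial_Q:\ \bigoplus_e W_{\ge\ell(e)}\to\bigoplus_j W_{\ge j}
\]
be the map that adds $z_e$ at the tail of $e$ and subtracts it at the head. Then $\partial_Q$ is injective, and its range is the set of tuples $(x_j)$ with $\sum_j x_j=0$. Also, for any numbers $n_i$,
\begin{equation}\label{eq:euler}
\sum_j n_{\ge j}-\sum_e n_{\ge\ell(e)}=\sum_{i\in Q}n_i .
\end{equation}
\end{lem}
\begin{proof}
On the copies of $W_i$, the map $\partial_Q$ acts as the incidence matrix of the tree $H_i(Q)$. That matrix is injective, its range consists of the vectors with zero sum, and it has one more row than it has columns.
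\end{proof}

\subsection{Structured Realizations}

Transfer matrices are real, rational and proper, and time is continuous. Every input, output and state belongs to a node, and a node may have none. A block matrix $M$ is \emph{structured} if $M_{ij}=0$ unless $j\le i$. Sums, products and inverses of structured matrices are structured.

\begin{defn}
A realization $(A,B,C,D)$ is \emph{structured} if all four matrices are. The \emph{structured degree} $\ds(G)$ is the least order of a structured realization of $G$. As in~\cite{lkr}, $G$ is \emph{$\cS$-realizable} if it has a structured realization that is stabilizable and detectable.
\end{defn}

If $G$ is structured, realizing each block column at its own node gives $\delta(G)\le\ds(G)\le N\delta(G)$. Write $G=G_++G_-$, where $G_-$ is stable and $G_+$ is strictly proper with all poles in the closed right half-plane. The structured degree determines $\cS$-realizability as follows.

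\begin{lem}\label{lem:split}
A structured $G$ is $\cS$-realizable if and only if $\ds(G_+)=\delta(G_+)$. In that case, every structured realization of order $\ds(G)$ is stabilizable and detectable.
\end{lem}
\begin{proof}
Take a structured realization. The spectral projector $\Pi$ onto its unstable modes is a polynomial in $A$, so it is structured, and its block-diagonal part $\Pi_0$ is also a projector. The structured matrix $Z=\Pi\Pi_0+(I-\Pi)(I-\Pi_0)$ has identity diagonal blocks, and $\Pi Z=Z\Pi_0$. After the state transformation $Z$, the projector is block-diagonal, so the realization splits into structured realizations of $G_+$ and $G_-$.

Thus every structured realization has at least $\ds(G_+)$ unstable and $\ds(G_-)$ stable eigenvalues. A parallel connection gives $\ds(G)\le\ds(G_+)+\ds(G_-)$, so one of least order has exactly these numbers. Finally, a realization is stabilizable and detectable if and only if it has exactly $\delta(G_+)$ unstable eigenvalues.
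\end{proof}

We will build realizations from the shift model~\cite{fuhrmann}. Fix a structured $G$, and let $p$ be the least common denominator of its entries. Let $\cY=\bigoplus_i\cY_i$ be the real vector space of strictly proper output vectors $y(s)$ for which $py$ is polynomial, partitioned by node. The \emph{shift} $\sigma y=sy-(sy)(\infty)$ acts on each $\cY_i$. Let $R_v\subseteq\cY_{\ge v}$ be the smallest $\sigma$-invariant subspace containing the columns of $G-G(\infty)$ that belong to descendants of $v$. The classical theory gives $\delta(G)=\dim\sum_vR_v$.

\begin{defn}[Families]
A \emph{family} is a list of $\sigma$-invariant subspaces $R_v\subseteq U_v\subseteq\cY_{\ge v}$, one for each node, such that $U_i\subseteq U_v$ whenever $v\le i$. Its \emph{local orders} are $n_v=\dim U_v-\dim\sum_{i>v}U_i$.
\end{defn}

\begin{lem}\label{lem:build}
Every family yields a structured realization of $G$ with $n_v$ states at node $v$. If $\sum_vn_v=\dim\sum_vU_v$, this realization is observable, and its uncontrollable eigenvalues are those of $\sigma$ on $\sum_vU_v\big/\sum_vR_v$.
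\end{lem}
\begin{proof}
Choose a complement $X_v$ of $\sum_{i>v}U_i$ in $U_v$. By induction, $U_v=\sum_{i\ge v}X_i$. Collect bases of the $X_v$ as the block columns of a rational matrix $\Phi(s)$. Since $\sigma X_v\subseteq U_v$ and $R_v\subseteq U_v$, there are structured constant matrices $A$ and $B$ with $\sigma\Phi=\Phi A$ and $G-G(\infty)=\Phi B$. The matrices $C=(s\Phi)(\infty)$ and $D=G(\infty)$ are structured too. The first equation reads $\Phi=C(sI-A)^{-1}$, so we have realized $G$. If $\sum_vn_v=\dim\sum_vU_v$, then $x\mapsto\Phi x$ is a bijection onto $\sum_vU_v$. It carries $A$ to $\sigma$ and the reachable subspace to $\sum_vR_v$.
\end{proof}

\subsection{Twists and Noncommutative Rank}

\begin{defn}[Twists]
A \emph{twist} of size $d$ is a list of invertible matrices $T_{ij}\in\R^{d\times d}$, for $j\le i$, such that $T_{ij}T_{jl}=T_{il}$ whenever $l\le j\le i$. For structured $M$, let $M[T]$ be the structured matrix with blocks $M_{ij}\otimes T_{ij}$.
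\end{defn}

\begin{lem}\label{lem:lower}
On any graph, $\delta(G[T])\le d\,\ds(G)$ for every structured $G$ and every twist of size $d$.
\end{lem}
\begin{proof}
The map $M\mapsto M[T]$ preserves sums, products and identity matrices, and hence inverses. So if $(A,B,C,D)$ is a structured realization of $G$, then $(A[T],B[T],C[T],D[T])$ realizes $G[T]$.
\end{proof}

To find good twists we use the following result. Given a linear space $\cB$ of matrices and a subspace $V$, let $\cB V$ be the span of all $Mx$ with $M\in\cB$ and $x\in V$.

\begin{prop}[{\cite[Theorem 1.5]{iqs}}]\label{prop:iqs}
Let $\cB$ be spanned by real matrices $M_1,\dots,M_h$ of the same size, and let $\nu(\cB)=\max_V(\dim V-\dim\cB V)$.
\begin{enumerate}[(i)]
\item For some $d\ge1$ and some $\Theta_l\in\R^{d\times d}$, the kernel of $\sum_lM_l\otimes\Theta_l$ has dimension $d\,\nu(\cB)$.
\item If the $M_l$ have rational entries, a rational basis of a maximizing $V$ can be computed in deterministic polynomial time.
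\end{enumerate}
\end{prop}

The number of columns minus $\nu(\cB)$ is the \emph{noncommutative rank} of $\cB$. The statement in~\cite{iqs} is for square matrices, and the general case follows by padding with zeros. For rational data, the algorithm also returns rational $\Theta_l$ as in (i), which certify that $V$ is optimal among real subspaces.

\section{Simple Cases}\label{sec:simple}

Two configurations serve as building blocks for the general results. The first is a region with no crown, and the second is a system whose inputs and outputs all sit on one crown.

\subsection{Regions without Crowns}

Lemma~\ref{lem:build} duplicates modes when the spaces $X_v$ are linearly dependent. In the absence of crowns, this does not happen if all the $U_v$ are cut out of a single subspace.

\begin{lem}\label{lem:independent}
Suppose the up-set $Q$ contains no crown. If a family satisfies $U_i=W\cap\cY_{\ge i}$ for some subspace $W$ and all $i\in Q$, then $\dim\sum_{i\in Q}U_i=\sum_{i\in Q}n_i$.
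\end{lem}
\begin{proof}
Choose $X_i$ as in Lemma~\ref{lem:build}, and suppose $\sum_{i\in Q}x_i=0$ with $x_i\in X_i$ not all zero. Let $Q'$ be the smallest up-set containing all $i$ with $x_i\ne0$. Then $x_j\neq0$ for each source $j$ of $Q'$. By Lemma~\ref{lem:skeleton}, $H(Q')$ is a forest, so some vertex $j$ meets at most one edge. Let $P$ be the set of descendants of the other sources, and put
\[
y=\sum_{i\in Q'\setminus P}x_i=-\sum_{i\in P}x_i .
\]
Then $y\in W$, and $y$ is supported on the nodes $i\in P$ with $i\ge j$. For any such $i$, the connected graph $H_i(Q')$ contains $j$ and another vertex, so it contains an edge at $j$. If $j$ is isolated, it follows that $y=0$. If $e$ is the only edge at $j$, it follows that $y\in W\cap\cY_{\ge\ell(e)}=U_{\ell(e)}$. In either case $y\in\sum_{i>j}U_i$. Every node of $Q'\setminus P$ is a descendant of $j$, so $x_j\in\sum_{i>j}U_i$ as well. This forces $x_j=0$, a contradiction.
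\end{proof}

\subsection{Systems on a Single Crown}

The rest of the graph is of no help in realizing a system that lives on a crown.

\begin{lem}\label{lem:retract}
Let $Q$ be a crown, or a crown together with a common ancestor $\bot$ and a common descendant $\top$. Suppose $G$ is structured and has inputs and outputs only in $Q$. Then $G$ has a structured realization of order $\ds(G)$ with states only in $Q$.
\end{lem}
\begin{proof}
Start with a structured realization of least order. If $Q$ is a crown alone, discard the nodes that are above no $a_j$ or below no $b_i$. Their states are uncontrollable or unobservable, and can be deleted. For each remaining node $x$, let $J(x)=\{j:a_j\le x\}$ and define
\[
\rho(x)=\begin{cases}
\bot&\text{if }J(x)=\emptyset,\\
a_j&\text{if }J(x)=\{j\},\\
b_i&\text{if }|J(x)|\ge2\text{ and }x\le b_i,\\
\top&\text{otherwise.}
\end{cases}
\]
In the third case, $b_i$ is unique by Definition~\ref{def:crown}. If $Q$ is a crown alone, the first and last cases do not occur. The map $\rho$ fixes $Q$. It also preserves order. Indeed, if $x\le x'$ then $J(x)\subseteq J(x')$, and if in addition $\rho(x')=b_i$, then $x\le b_i$ and so $\rho(x)\le b_i$. Moving the states of each $x$ to $\rho(x)$ therefore keeps the realization structured.
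\end{proof}

\section{Main Results}\label{sec:main}

Section~\ref{sec:minmax} proves the min--max formula and its converse, and gives the algorithm for least order. Section~\ref{sec:test} turns to $\cS$-realizability on graphs that have bounded crowns. The conclusions are collected in Corollary~\ref{cor:main}.

\subsection{A Formula for the Structured Degree}\label{sec:minmax}

In this subsection, $j$ and $e$ refer to the skeleton $H(\cV)$. The idea is to choose subspaces only at the sources, and to drop the requirement of shift invariance. A \emph{cover} is a list $U=(U_j)$ of arbitrary subspaces with $R_j\subseteq U_j\subseteq\cY_{\ge j}$. Its \emph{cost} is
\[
c(U)=\sum_j\dim U_j-\sum_e\dim E_e(U),\qquad E_e(U)=U_j\cap U_{j'}\cap\cY_{\ge\ell(e)},
\]
where $j$ and $j'$ are the ends of $e$.

\begin{thm}\label{thm:minmax}
Suppose no crown is bounded, and $G$ is structured.
\begin{enumerate}[(i)]
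\item We have $\displaystyle\ \ds(G)=\min_Uc(U)=\max_{d,\,T}\ \delta(G[T])/d$.
\item Given the graph and $G$ with rational coefficients, one can compute a structured realization of order $\ds(G)$, and decide whether $G$ is $\cS$-realizable, in deterministic polynomial time.
\end{enumerate}
\end{thm}
\begin{proof}
Let $c_*=\min_Uc(U)$. We construct a structured realization of order $c_*$ and a twist with $\delta(G[T])\ge dc_*$. Together with Lemma~\ref{lem:lower}, this proves~(i).

\emph{The realization.} Take sums and intersections of covers componentwise. We have $E_e(U\cap U')=E_e(U)\cap E_e(U')$ and $E_e(U+U')\supseteq E_e(U)+E_e(U')$, so
\[
c(U+U')+c(U\cap U')\le c(U)+c(U').
\]
Hence a sum of optimal covers is optimal, and there is a largest optimal cover $U$. Choose a real $\alpha$ that is not an eigenvalue of $\sigma$. The bijection $\sigma-\alpha I$ maps each $R_j$ and each $\cY_i$ onto itself, so it permutes the optimal covers and fixes the largest one. Therefore every $U_j$ is $\sigma$-invariant.

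Next, for every edge $e$ with ends $j$ and $j'$,
\begin{equation}\label{eq:agree}
U_j\cap\cY_{\ge\ell(e)}=U_{j'}\cap\cY_{\ge\ell(e)}.
\end{equation}
To see this, suppose some $y$ on the left is missing from $U_{j'}$. Adjoining it raises $\dim U_{j'}$ by one, raises $\dim E_e$ by at least one, and shrinks no other $E_{e'}$. This gives a larger optimal cover, which is impossible. The other inclusion is symmetric.

For any node $v$, define $U_v=U_j\cap\cY_{\ge v}$, where $j\le v$ is a source. The choice of $j$ does not matter, because $H_v(\cV)$ is connected and each of its edges satisfies \eqref{eq:agree} with $\cY_{\ge v}\subseteq\cY_{\ge\ell(e)}$. These spaces form a family with $E_e(U)=U_{\ell(e)}$, and $U_i=U_v\cap\cY_{\ge i}$ for $i\ge v$. Since no crown has a common ancestor, Lemma~\ref{lem:independent} applies to the descendants of $v$, and gives $\dim U_v=n_{\ge v}$. By~\eqref{eq:euler}, $c_*=\sum_vn_v$. Lemma~\ref{lem:build} now gives a structured realization of order $c_*$.

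\emph{The twist.} Assign an invertible $\Theta_e\in\R^{d\times d}$ to each edge. Define the gain of a walk in the skeleton by multiplying on the left by $\Theta_e$ when $e$ is crossed from tail to head, and by $\Theta_e^{-1}$ when it is crossed backwards. Within a tree, the gain depends only on the endpoints. Choose a source $o(i)\le i$ for each node $i$. For $l\le i$, let $T_{il}$ be the gain from $o(l)$ to $o(i)$ in the tree $H_i(\cV)$. Since $H_l(\cV)\subseteq H_i(\cV)$, this is a twist. Consider the maps
\[
\bigoplus_e\cY_{\ge\ell(e)}\otimes\R^d\ \xrightarrow{\ \partial_\Theta\ }\ \bigoplus_j\cY_{\ge j}\otimes\R^d\ \xrightarrow{\ \psi\ }\ \cY\otimes\R^d .
\]
Here $\partial_\Theta$ adds $z_e$ at the tail of $e$ and subtracts $(I\otimes\Theta_e)z_e$ at the head. The $i$th block of $\psi(x)$ is $\sum_{j\le i}(I\otimes T_{ij})(x_j)_i$. If $e$ goes from $j$ to $j'$ and $i\ge\ell(e)$, then $T_{ij}=T_{ij'}\Theta_e$. Now multiply the $i$th block of each $x_j$, and of each $z_e$ with tail $j$, by $I\otimes T_{ij}$. This change of variables turns $\partial_\Theta$ into $\partial_\cV$ and $\psi$ into summation. By Lemma~\ref{lem:exact}, $\partial_\Theta$ is injective with range $\ker\psi$.

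Let $g$ be a column of $G-G(\infty)$ belonging to node $l$, and let $j\le l$ be a source. Then $\psi$ sends $g\otimes\xi$, placed at $j$, to the vector with blocks $g_i\otimes T_{il}T_{lj}\xi$. As $g$ and $\xi$ vary, these vectors have the same span as the columns of $G[T]-G[T](\infty)$. Since $\psi$ commutes with the shift,
\begin{equation}\label{eq:twisted}
\delta(G[T])=\dim\psi\Big(\bigoplus_jR_j\otimes\R^d\Big)=d\sum_j\dim R_j-\dim\ker\bar\partial_\Theta,
\end{equation}
where $\bar\partial_\Theta$ is $\partial_\Theta$ followed by reduction modulo $\bigoplus_jR_j\otimes\R^d$.

It remains to choose the $\Theta_e$. For positive integers $\kappa,\kappa'$, let $\cB_{\kappa,\kappa'}$ be the following space of maps
\[
\bigoplus_e\big(\cY_{\ge\ell(e)}\big)^{\kappa}\to\bigoplus_j\big(\cY_{\ge j}/R_j\big)^{\kappa'} .
\]
It is spanned by the natural maps from one copy of $\cY_{\ge\ell(e)}$ to one copy of $\cY_{\ge j}/R_j$, where $j$ is an end of $e$. For every subspace $V$ of the domain, $\cB_{\kappa,\kappa'}V=\bigoplus_j(U'_j/R_j)^{\kappa'}$ for some cover $U'$, and then $V\subseteq\bigoplus_eE_e(U')^{\kappa}$. Conversely, for every cover $U'$, the space $\bigoplus_eE_e(U')^{\kappa}$ is mapped into $\bigoplus_j(U'_j/R_j)^{\kappa'}$. Hence
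\begin{equation}\label{eq:nu}
\nu(\cB_{\kappa,\kappa'})=\max_{U'}\Big(\kappa\sum_e\dim E_e(U')-\kappa'\sum_j\dim (U'_j/R_j)\Big),
\end{equation}
and a maximizing $V$ yields a maximizing cover.

In particular, $\nu(\cB_{1,1})=\sum_j\dim R_j-c_*$. Proposition~\ref{prop:iqs}(i) supplies two $d\times d$ coefficients per edge, one for each end, for which the kernel has dimension $d\,\nu(\cB_{1,1})$. A small perturbation makes the coefficients invertible without increasing the dimension of the kernel. After a change of variables in each $z_e$, the map has the form $\bar\partial_\Theta$. Now \eqref{eq:twisted} gives $\delta(G[T])\ge dc_*$.

\emph{The algorithm.} Take $\kappa=N\dim\cY+2$ and $\kappa'=\kappa-1$. Up to a constant, the objective in~\eqref{eq:nu} is $-\kappa\,c(U')+\sum_j\dim U'_j$. The second term is less than $\kappa$, so the only maximizer is the largest optimal cover. It is found by one application of Proposition~\ref{prop:iqs}(ii) to an input of polynomial size. The spaces $U_v$ and $X_v$ and the matrices $A,B,C,D$ then follow from a fixed number of stages of rational linear algebra. By Lemma~\ref{lem:split}, $G$ is $\cS$-realizable if and only if this realization is stabilizable and detectable. To check that, divide $\det(sI-A)$ by the pole polynomial of $G$ and apply the Hurwitz determinant test.
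\end{proof}

The hypothesis on crowns cannot be weakened in part (i).

\begin{thm}\label{thm:converse}
Suppose some crown is bounded. Then there is a structured $G$ such that $\delta(G[T])=d\,\delta(G)$ for every twist of size $d$, and yet $\ds(G)>\delta(G)$ and $G$ is not $\cS$-realizable.
\end{thm}
\begin{proof}
Place a scalar input $u_j$ at each $a_j$, and the output $(u_i-u_{i+1})/(s-1)$ at each $b_i$. The residue has rank $r-1$, so $\delta(G)=r-1$. On the crown, every twist has the form $T_{ij}=T_{i\bot}T_{j\bot}^{-1}$ if there is a common ancestor $\bot$, or $T_{ij}=T_{\top i}^{-1}T_{\top j}$ if there is a common descendant $\top$. So $G[T]$ differs from $G\otimes I_d$ only by invertible constant factors.

By Lemma~\ref{lem:retract}, $\ds(G)$ can be computed on the crown regarded as a graph of its own. There, any choice of signs on the $2r$ links is a twist. Reversing one sign makes the residue invertible, so $\ds(G)\ge r$ by Lemma~\ref{lem:lower}. The last claim follows from Lemma~\ref{lem:split}.
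\end{proof}

\subsection{Deciding Realizability}\label{sec:test}

If crowns are bounded on one side only, twists may miss obstructions, but a direct test is available. Below, arithmetic operations include comparisons.

\begin{thm}\label{thm:onesided}
Suppose no crown has a common descendant, or no crown has a common ancestor. Given the graph and a structured $G$, polynomially many arithmetic operations suffice to decide whether $G$ is $\cS$-realizable and, if it is, to construct a stabilizable and detectable structured realization.
\end{thm}
\begin{proof}
Transposing $G$ reverses the graph, so we may assume that no crown has a common descendant. Let $\mathcal Q$ consist of $\cV$ and the up-sets $\{i:i>v\}$ for $v\in\cV$. Define $\partial_Q$ as in Lemma~\ref{lem:exact}, with $W_i=\cY_i$. Call a family $U$ \emph{closed} if, for every $Q\in\mathcal Q$,
\[
\partial_Qz\in\bigoplus_jU_j\quad\Longrightarrow\quad z_e\in U_{\ell(e)}\ \text{ for all edges $e$ of $H(Q)$}.
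\]
Start from $U_v=R_v$. For each $Q\in\mathcal Q$, compute the subspace $\partial_Q^{-1}(\bigoplus_jU_j)$, and for each $e$, add its $e$th projection to every $U_w$ with $w\le\ell(e)$. Repeat until nothing changes. Since $\partial_Q$ commutes with the shift, $U$ remains a family. After at most $N\dim\cY$ enlargements it is closed, and by induction it is contained in every closed family. We claim that the realization of Lemma~\ref{lem:build} is then observable, and that it is stabilizable if $G$ is $\cS$-realizable. A stabilizability test therefore completes the algorithm.

For observability, we show by induction on $|Q|$ that $\dim\sum_{i\in Q}U_i=\sum_{i\in Q}n_i$ for $Q\in\mathcal Q$. The induction hypothesis gives $\dim U_v=n_{\ge v}$ for all $v\in Q$. Summation maps $\bigoplus_jU_j$ onto $\sum_{i\in Q}U_i$. By Lemma~\ref{lem:exact} and closedness, its kernel is isomorphic to $\bigoplus_eU_{\ell(e)}$. So \eqref{eq:euler} completes the induction. The case $Q=\cV$ is the condition in Lemma~\ref{lem:build}.

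Now suppose $G$ is $\cS$-realizable. By Lemma~\ref{lem:split}, $G_+$ has a controllable and observable structured realization $(A,B,C,0)$. The map $x\mapsto C(sI-A)^{-1}x$ identifies its state space with the unstable part of $\sum_vR_v$. Let $W_i$ be the direct sum of the image of the states at node $i$ and the stable part of $\cY_i$. The $W_i$ are independent, and the spaces $W_{\ge v}$ form a family. This family is closed. Indeed, by Lemma~\ref{lem:exact} a tuple in $\bigoplus_jW_{\ge j}$ with zero sum has a preimage in $\bigoplus_eW_{\ge\ell(e)}$, and preimages under $\partial_Q$ are unique. Hence $U_v\subseteq W_{\ge v}$, so the unstable part of $\sum_vU_v$ lies in $\sum_vR_v$. By Lemma~\ref{lem:build}, our realization is stabilizable.
\end{proof}

A single crown that is bounded on both sides makes the problem hard. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations over the reals, and that it contains NP~\cite{schaefer}. Its counterpart in the arithmetic model of Blum, Shub and Smale is $\mathrm{NP}_\R$~\cite{bss}. The following theorem is proved in Appendix~\ref{sec:appendix}.

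\begin{thm}\label{thm:hard}
Fix a graph in which some crown has both a common ancestor and a common descendant. Deciding whether a structured $G$ is $\cS$-realizable is $\exists\R$-complete for rational coefficients, and $\mathrm{NP}_\R$-complete for real coefficients. The same holds for deciding whether a stable structured $G$ satisfies $\ds(G)=\delta(G)$.
\end{thm}

We can now state the conclusions together.

\begin{cor}[Main Result]\label{cor:main}\leavevmode
\begin{enumerate}[(i)]
\item Formula~\eqref{eq:minmax} holds for every structured $G$ if and only if no crown is bounded. On such graphs, $G$ is $\cS$-realizable if and only if $\delta(G_+[T])\le d\,\delta(G_+)$ for every $d$ and every twist of size $d$. For rational data, a structured realization of least order is computable in polynomial time.
\item Suppose the graph has a root. If no crown has a common descendant, $\cS$-realizability is decidable with polynomially many arithmetic operations. Otherwise, it is $\mathrm{NP}_\R$-complete, and $\exists\R$-complete for rational data.
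\end{enumerate}
\end{cor}
\begin{proof}
Part (i) follows from Theorems~\ref{thm:minmax} and~\ref{thm:converse} and Lemma~\ref{lem:split}. A root is a common ancestor of every crown, so part (ii) follows from Theorems~\ref{thm:onesided} and~\ref{thm:hard}.
\end{proof}

Scalar twists are not enough in~\eqref{eq:minmax}, and noncommutative rank cannot be avoided. Given $M_1,\dots,M_h\in\R^{n\times n}$, consider
\[
G=\frac{1}{s+1}\bmat{0&M_1&\cdots&M_h\\ I&I&&\\ \vdots&&\ddots&\\ I&&&I}
\]
on the complete two-layer graph that has one source for each block column and one sink for each block row. Any invertible gains on the links form a twist. A Schur complement gives $\delta(G[T])=dhn+\rank\sum_lM_l\otimes\Theta_l$, where the $\Theta_l$ range over all invertible matrices. So $\ds(G)-hn$ is the noncommutative rank of the span of the $M_l$. The $3\times3$ skew-symmetric matrices are all singular, but their noncommutative rank is $3$~\cite{fortin}. Taking a basis of them gives $\ds(G)=12$, whereas scalar twists only reach $11$.

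\section{Concluding Remarks}\label{sec:conclusion}

On graphs without bounded crowns, structured realization has the two features of the classical theory that we set out to recover. The least order is a rank, and a realization of that order can be computed in polynomial time. The result applies equally to plants and to controllers, whether stable or not. On graphs where one crown has both a common ancestor and a common descendant, Theorem~\ref{thm:hard} rules out a polynomial-time algorithm for either problem unless $\mathrm{P}=\exists\R$. For least order, this is so even for stable systems.

Two cases remain open. Our results do not classify the complexity of $\cS$-realizability when one crown has a common ancestor, another has a common descendant, and none has both. Such a graph has no root. They also do not classify the complexity of computing $\ds$ when bounded crowns exist but none is bounded on both sides.

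Both algorithms use exact arithmetic. Theorem~\ref{thm:minmax} bounds the number of bit operations, while Theorem~\ref{thm:onesided} only counts arithmetic operations. It would be useful to know whether the Hankel singular values of twisted systems lead to a corresponding theory of structured model reduction.

\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:appendix}

Both problems belong to the stated classes. By Lemma~\ref{lem:split}, it suffices to guess a structured realization of order at most $N\delta(G)$. Equality with $G$ is checked on polynomially many Markov parameters. Stabilizability and detectability are certified by gains and solutions of Lyapunov equations.

For hardness, we start from the solvability of systems of real quadratic equations, which is complete for both classes~\cite{bss,schaefer}. Introduce a second copy of the variables, along with equations stating that the two copies agree. The problem then takes the following form. Given square matrices $M_0,\dots,M_{h-1}$, decide whether there are real vectors $\xi,\eta$, each with first entry $1$, such that
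\begin{equation}\label{eq:bilinear}
\eta^\tp M_m\xi=0\qquad\text{for }m=0,\dots,h-1.
\end{equation}
We first turn~\eqref{eq:bilinear} into an invariant subspace problem over a ring of truncated polynomials, and then into a realization problem on the crown.

\subsection{From Equations to Invariant Summands}

Let $L=h+2$ and $\mathcal O=\R[t]/(t^L)$. Let $\Omega=\mathcal O^q$ consist of the vectors $\omega=(x,z_0,\dots,z_{h-1},y)$ in which each block has the length of $\xi$. With $\Delta=\diag(t,1,\dots,1)$, define the nilpotent $\mathcal O$-linear map
\[
F\omega=\Big(0,\ \Delta x,\ tz_0,\ \dots,\ tz_{h-2},\ \Delta\sum_mM_mz_m\Big).
\]
Let $u_0$ and $\lambda_0$ be the unit vectors at the first entries of the blocks $x$ and $y$, respectively. Note that $Fu_0\in t\Omega$. Call a real subspace $Y\subseteq\Omega$ \emph{admissible} if
\[
FY\subseteq Y,\qquad t^{L-1}u_0\in Y,\qquad \lambda_0^\tp Y\subseteq t\mathcal O .
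\]
A \emph{summand} is a submodule spanned by part of an $\mathcal O$-basis of $\Omega$.

\begin{lem}\label{lem:summand}
The system~\eqref{eq:bilinear} is solvable if and only if $\Omega$ has an admissible summand.
\end{lem}
\begin{proof}
Suppose $\xi=(1,\xi')$ and $\eta=(1,\eta')$ solve~\eqref{eq:bilinear}. Work first over $\R[t]$. Let $u$ have $x$-block $(1,t\xi')$, let $\lambda$ have $y$-block $(1,t\eta')$, and set their other blocks to zero. Then $\lambda^\tp F^{m+2}u=t^{m+2}\eta^\tp M_m\xi=0$ for $0\le m<h$. For all other $l\ge0$, the $y$-block of $F^lu$ is zero. Consider the polynomial vectors in the $\R(t)$-span of all $F^lu$. They form an $F$-invariant submodule of $\R[t]^q$ that contains $u$ and is annihilated by $\lambda^\tp$. Its quotient is torsion-free, so it is spanned by part of a basis. Its reduction modulo $t^L$ is an admissible summand, because $u\equiv u_0$ and $\lambda\equiv\lambda_0$ modulo $t$.

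Conversely, let $Y$ be an admissible summand, and let $P$ be an $\mathcal O$-linear projector onto $Y$. Put $u=Pu_0$ and $\lambda^\tp=\lambda_0^\tp(I-P)$. Admissibility gives $t^{L-1}(u-u_0)=0$ and $\lambda_0^\tp P\equiv0$ modulo $t$. So $u\equiv u_0$ and $\lambda\equiv\lambda_0$ modulo $t$. Also $\lambda^\tp F^lu=0$ for all $l$. If $x$ is the first block of $u$ and $y$ is the last block of $\lambda$, then
\[
\Delta x\equiv t\xi,\qquad \Delta y\equiv t\eta\pmod{t^2}
\]
for real vectors $\xi,\eta$ with first entry $1$. Fix $m<h$. Modulo $t^{m+2}$, the block $z_m$ of $F^{m+1}u$ is $t^{m+1}\xi$, and its other $z$-blocks vanish. So all blocks of $F^{m+2}u$ except the last are divisible by $t^{m+2}$, while the corresponding blocks of $\lambda$ are divisible by $t$. Therefore
\[
0=\lambda^\tp F^{m+2}u\equiv t^{m+2}\,\eta^\tp M_m\xi\pmod{t^{m+3}}.
\]
Since $m+2<L$, this gives~\eqref{eq:bilinear}.
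\end{proof}

\subsection{From Invariant Summands to Realizations}

Let $a_1,\dots,a_r,b_0,\dots,b_{r-1}$ be the crown, with common ancestor $\bot$ and common descendant $\top$. Let $K=t^{L-1}\Omega$, which is the kernel of multiplication by $t$. As state space, take the real vector space
\[
X=\Omega^r\Big/\Big\{(\omega_0,\dots,\omega_{r-1})\in K^r:\ \sum_i\omega_i=0\Big\},\qquad \dim X=q\big(r(L-1)+1\big).
\]
For $0\le i<r$, let $f_i:\Omega\to X$ place a vector in position $i$. These maps are injective, and they agree on $K$. Define also $f_r\omega=f_0(\omega+t\omega)$. Let $A$ act as $I+F$ in each position. The input and output maps are
\begin{align*}
B_\bot&=I, & B_{a_j}&=f_j-f_{j-1}, & B_\top&=f_0(t^{L-1}u_0),\\
C_\top&=I, & C_{b_i}(\omega_0,\dots,\omega_{r-1})&=t\omega_i, & C_\bot(\omega_0,\dots,\omega_{r-1})&=\sum_i\lambda_0^\tp\omega_i\big|_{t=0},
\end{align*}
where $B_\top$ is a single column. The output maps are well defined on $X$. No other node has inputs or outputs. Let $G=C(sI-A)^{-1}B$, which can be computed from the $M_m$ in polynomial time.

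The range of each $B_v$ is $A$-invariant, and $C_wB_v=0$ unless $v\le w$. So $G$ is structured. The realization is controllable and observable because $B_\bot=C_\top=I$, and its only eigenvalue is $1$. By Lemma~\ref{lem:split}, $G$ is $\cS$-realizable if and only if $\ds(G)=\dim X$. By Lemma~\ref{lem:retract} and the uniqueness of minimal realizations, this holds if and only if there is a decomposition $X=\bigoplus_vX_v$, over these $2r+2$ nodes, with
\begin{equation}\label{eq:decomp}
AX_{\ge v}\subseteq X_{\ge v},\qquad \operatorname{range}B_v\subseteq X_{\ge v},\qquad C_wX_{\ge v}=0\ \text{ unless }v\le w .
\end{equation}
Replacing $I+F$ by $-I+F$ gives a stable $G$, for which $\ds(G)=\delta(G)$ is equivalent to the same conditions. The next lemma therefore completes the proof of Theorem~\ref{thm:hard}.

\begin{lem}
A decomposition satisfying~\eqref{eq:decomp} exists if and only if $\Omega$ has an admissible summand.
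\end{lem}
\begin{proof}
Suppose $Y$ is an admissible summand of rank $q_1$, with a complementary summand $Z$ of rank $q_2$. Choose real complements $Y^\circ$ of $Y\cap K$ in $Y$, and $Z^\circ$ of $tZ$ in $Z$. Set
\[
X_\top=f_0(Y\cap K),\qquad X_{b_i}=f_iY^\circ,\qquad X_{a_j}=(f_j-f_{j-1})Z,\qquad X_\bot=f_0Z^\circ .
\]
The first two kinds of spaces span every $f_iY$. Since
\begin{equation}\label{eq:telescope}
\sum_{j=1}^r(f_j-f_{j-1})\omega=f_0(t\omega),
\end{equation}
the last two kinds span $f_0Z$, and hence every $f_iZ$. The dimensions of the four kinds are at most $q_1$, $q_1(L-1)$, $q_2(L-1)$ and $q_2$. They add up to at most $\dim X$, so the sum is direct. Moreover,
\[
X_{\ge b_i}=f_iY,\qquad X_{\ge a_j}=f_{j-1}Y+f_jY+(f_j-f_{j-1})\Omega,
\]
where we used $f_rY=f_0Y$. All conditions in~\eqref{eq:decomp} now follow from the admissibility of $Y$.

Conversely, suppose \eqref{eq:decomp} holds. Let $E=X_\top\oplus\bigoplus_iX_{b_i}$ and $Y=\{\omega:f_0\omega\in E\}$. The space $E$ is $A$-invariant, contains the range of $B_\top$, and is annihilated by $C_\bot$. So $Y$ is an admissible real subspace. We claim that
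\begin{equation}\label{eq:divide}
Y\cap t\Omega\subseteq tY .
\end{equation}
Suppose $t\omega\in Y$. The sum~\eqref{eq:telescope} lies in $E$, and its $j$th term lies in $X_{a_j}\oplus E$. Hence every term lies in $E$. Let $w$ be the $X_{b_0}$-component of $(f_0-f_1)\omega$. The map $C_{b_0}$ annihilates the other components, so $C_{b_0}w=t\omega$. Also $C_{b_i}w=0$ for $i\ne0$, so the entries of $w$ outside position $0$ lie in $K$. Thus $w=f_0\omega'$, where $\omega'\in Y$ and $t\omega'=t\omega$. This proves~\eqref{eq:divide}.

Now let $Y'=\{\omega:t^l\omega\in Y\text{ for all }l\ge0\}$, which is an admissible submodule. If $t\omega\in Y'$, then \eqref{eq:divide} gives $\omega'\in Y$ with $t\omega'=t\omega$, and this $\omega'$ lies in $Y'$. Hence $Y'\cap t\Omega=tY'$. Choose elements of $Y'$ whose classes form a basis of $Y'/tY'$. They generate $Y'$, since $t$ is nilpotent. Their constant terms are linearly independent, since $Y'\cap t\Omega=tY'$. So they extend to an $\mathcal O$-basis of $\Omega$, and $Y'$ is an admissible summand.
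\end{proof}

\end{document}
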